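# A Reused Watermark Key Can Speed Up Online Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Watermarking is usually treated as a cost to speculative decoding. WOSpec matches the acceptance of unwatermarked list sampling for drafts independent of the key, but gives no efficiency guarantee once the draft is trained on its own watermarked output. We show that in this setting unwatermarked efficiency is not a ceiling. For the Gumbel-max watermark, with ideal pseudorandom numbers and prompts independent of the key, we analyse a lookup table trained on the served text. Its learning cost is $e^{\Gamma}$ errors per watermark context, where $\Gamma$ sums the target's sensitivity to tokens beyond the context. On a family of fifth-order Markov targets, this draft commits at least $n/30$ tokens per verification step with lookahead $n-1$. Every decoder that returns independent samples and uses $B$-node trees commits $O(\log(Bn))$, provided its draft learns the target only along the served text. Under the same proviso, the exponential dependence on $\Gamma$ is necessary.

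## 1 Introduction

Speculative decoding verifies several draft tokens in one pass of the target model (Leviathan et al., 2023). A distortion-free watermark replaces the randomness of sampling with numbers derived from a secret key (Aaronson & Kirchner, 2023). Hu & Huang (2024) proved a trade-off between the two, and later decoders try to recover the acceptance rate of an unwatermarked method.

WOSpec (Anonymous, 2027) adds online training. Its decoder, WMGLS, commits the same watermarked text for every draft. Its acceptance law equals that of unwatermarked Gumbel-max list sampling (GLS) when the draft is independent of the key. Online training breaks this independence, and Appendix A.1 of that paper gives a two-token example in which a trained draft raises acceptance from 0.6 to 1. In that example the draft meets the same target distribution again. We ask: *how much can a reused key help when the target depends on far more than the watermark context, so that its inputs rarely recur?*

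It can help by an unbounded factor. Two responses that reach the same context use the same random numbers, so they choose the same next token unless their earlier tokens change the winner. If they agree, they share a longer suffix and become harder to separate. Under one key, a context therefore has few possible continuations, even if each token has high entropy. A draft can memorize these continuations without learning the target.

Our contributions are as follows.

- **An error bound under key reuse.** We bound the errors of a table draft in terms of the target's memory and two statistics of unwatermarked text (Section 4).
- **A separation from unwatermarked decoding.** On explicit Markov targets, WMGLS with this draft is faster than every decoder that returns independent samples, unless that decoder uses exponentially large trees (Section 5.2).
- **The limit of the gain.** The factor $e^\Gamma$ cannot be replaced by $e^{o(\Gamma)}$. For power-law memory, in a specified range of parameters, we determine the optimal speed up to a doubly logarithmic factor (Section 5.3).

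The lower bounds concern drafts that learn the target from the served text and its next-token distributions.

## 2 Related Work

**Watermarking with speculative decoding.** He et al. (2026) and Liu et al. (2026) improve the trade-off of Hu & Huang (2024). Sander et al. (2026) attain the acceptance of block verification (Sun et al., 2025) with a watermark. Daliri et al. (2025) and Rowan et al. (2025) develop drafter-invariant couplings, and Zeng & Zanette (2026) use the shared draws to allocate the speculation budget. To our knowledge, no earlier result shows that a watermark can give an unbounded speedup over unwatermarked decoders.

**Online draft adaptation.** Liu et al. (2024) and Qian et al. (2026) train the draft on served traffic, and Oliaro et al. (2024) draft by suffix matching against earlier outputs. Our table is a context tree (Rissanen, 1983) grown on errors, as in Dekel et al. (2009). The new part is its analysis under a reused key.

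**Key reuse and coupling.** A fixed key is known to reduce diversity (Fu et al., 2024) and to allow watermark stealing (Jovanović et al., 2024). The argument that agreement reinforces itself comes from couplings of chains with long memory (Bressaud et al., 1999; Comets et al., 2002), where the random numbers are indexed by time. Here they are indexed by context, so one table serves all positions of all responses. Lemma 1 is a race calculation in the style of Li & Anantharam (2021).

## 3 Problem Formulation

**Online stream.** The vocabulary $\mathcal W$ has $V$ tokens. A history $h$ is a prompt together with a response prefix, and the target is $p(\cdot\mid h)$. A stream of $T$ prompts arrives in chunks of $b$, and the draft is updated after each chunk. Responses have at most $n$ tokens, and $M=nT$. We write $\mathsf{Steps}$ for the total number of verification steps and call $M/\mathbb E\,\mathsf{Steps}$ the *speed* when all responses have length $n$. Logarithms are natural unless a base is shown.

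**Gumbel-max watermark.** The context $c(h)$ is the last $w$ tokens of $h$. WOSpec uses $w=3$, and we assume that prompts have at least $w$ tokens. A context is *new* if it has not been the context of an earlier position in the same response. The watermark commits

$$Z_{p(\cdot\mid h)}(S_h),\qquad Z_r(S)=\arg\min_v S_v/r(v).$$

At a new context, $S_h$ is the vector $S_{c(h)}$ given by the key. Otherwise it is a fallback vector indexed by the full history. One key serves the whole stream.

**Assumption 1.** *All entries of the context and fallback vectors are independent* $\mathrm{Exp}(1)$ *variables, independent of the prompts and the target.*

We use two results of Anonymous (2027). WMGLS commits this text for every draft, including drafts that depend on the key (Proposition 2(ii) there). Each single response has the law of ordinary sampling from $p$ (Corollary 1 there).

**Memory of the target.** A *word of depth $j$* is a string of $w+j$ tokens. Fix any set $\mathcal G$ of histories, chosen independently of the random numbers. It may contain all histories, or it may omit exceptional ones. For a word $u$ that ends some history in $\mathcal G$, let $\overline p(v\mid u)$ and $\underline p(v\mid u)$ be the supremum and infimum of $p(v\mid h)$ over those histories.

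**Definition 1 (Memory profile).**

$$\gamma_j=\max_{u\text{ of depth }j}\ \log\frac{\sum_v\overline p(v\mid u)}{\sum_v\underline p(v\mid u)},\qquad \Gamma_k=\sum_{j<k}\gamma_j .$$

An empty maximum is zero. If tokens more than $w+j$ places back can change a probability by at most a factor $e^{\gamma}$, then $\gamma_j\le\gamma$.

**Two statistics of the traffic.** A position is *regular* if its context is new and its history lies in $\mathcal G$. Let $R$ be the expected number of irregular positions in the stream. Let $m_c$ be the expected number of responses in which $c$ occurs as a context, and put

$$N=\sum_c\min\{1,m_c\}\le V^w .$$

Both $R$ and $N$ have the same values under ordinary sampling, because they depend only on the laws of single responses.

**Problem: efficiency under a reused key.** *(Q1)* How fast can WMGLS become when its draft learns from the watermarked stream? *(Q2)* Can an unwatermarked decoder match this speed, and can another draft improve on it?

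## 4 Learning the Watermarked Text

### 4.1 The Table Draft

The draft stores one token for each word in a table, which is initially empty.

> **Algorithm 1: Table draft**
>
> *Propose.* At history $h$, find the longest stored suffix of $h$, called the *match*, and propose its token. If there is no match, propose a fixed token.
>
> *Update.* After a chunk, visit in order every position whose proposal differs from the committed token $y$. Call such a position an *error*. Use the matches of the table that served the chunk.
>
> 1. If there was no match, store $c(h)\mapsto y$.
> 2. If the match was $u$, store $u\mapsto y$. If a token $x$ precedes $u$ in $h$, also store $xu\mapsto y$.

We run WMGLS with this point-mass draft, one draft sequence and lookahead $L$. Each error adds at most one entry to the table. The draft uses neither the key nor the target probabilities.

### 4.2 Few Continuations per Context

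For a word $u$ ending in the context $c$, define its *candidates*

$$C(u)=\{Z_{p(\cdot\mid h)}(S_c):h\in\mathcal G\text{ ends with }u\}.$$

Call $u$ *ambiguous* if $|C(u)|\ge2$. The set $C(u)$ is a function of $S_c$ alone.

**Lemma 1 (Candidates).** *For every word $u$ of depth $j$,*

$$\mathbb E|C(u)|\le e^{\gamma_j},\qquad \Pr[u\text{ is ambiguous}]\le1-e^{-\gamma_j}\le\gamma_j .$$

Call a word $cv_1\cdots v_j$ *admissible* if its $j+1$ contexts are distinct and $v_i\in C(cv_1\cdots v_{i-1})$ for all $i$. Call it *productive* if $j=0$, or if it is admissible and deleting its first token leaves an ambiguous word.

**Lemma 2 (Productive words).** *The expected number of productive words of depth at most $k$ that start with a given context is at most $e^{\Gamma_k}$.*

### 4.3 The Error Bound

**Proposition 1 (Table draft).** *Under Assumption 1, for every target, every $\mathcal G$ and every $k\ge0$ with $\gamma_0,\dots,\gamma_k$ finite, the number of errors satisfies*

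$$\mathbb E\,\mathsf{Err}\ \le\ b\,e^{\Gamma_k}N+\Gamma_k(T+R)+(2b+1)R+\gamma_kM. \tag{1}$$

*The last term can be omitted if $k\ge n$. Moreover,*

$$\mathsf{Steps}\le\mathsf{Err}+\frac{M}{L+1}+T. \tag{2}$$

*Proof sketch.* Appendix A gives the proofs. Apart from the effects of irregular positions, an error either has no match or has an ambiguous match. If the match is short, the error stores a productive word, and Lemma 2 limits how often this happens. If the match is long, it is unlikely to be ambiguous, by Lemma 1.

**Implication for online learning.** The algorithm does not know $k$ or $\mathcal G$, so (1) holds for their best choice. If $\sum_j\gamma_j$ and $b$ are bounded, the draft makes $O(N+T+R)$ errors in expectation. This is a constant number per context, per response and per irregular position, whatever the order of the target. The committed text is unchanged, and so is the output of the detector.

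## 5 Lower Bounds

### 5.1 Setup

**Decoders.** A *$B$-node decoder* has random numbers $\omega$, independent of the target and the prompts. They may include the key and the fallback vectors. In each step it builds a draft tree with at most $B$ nodes, counting the root. The tree may depend on $\omega$, the prompts, the tokens committed in each earlier step, and the target distributions at the committed positions. The verifier may use the target in any way. It commits a path from the root followed by one more token.

This covers standard speculative sampling, block verification, GLS and WMGLS, with any draft trained on labels along the served text.

**Targets.** Let $V$ be even, let $\chi:\mathcal W\to\{\pm1\}$ take each value equally often, and fix $\varepsilon\in(0,\frac12]$ and $\ell=w+k$. The *window* of a position is the last $\ell$ tokens of its history, padded with a fixed token if necessary. For $\xi:\mathcal W^\ell\to\{\pm1\}$, set

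$$p_\xi(v\mid h)=\frac{1+\varepsilon\,\xi(\text{window of }h)\,\chi(v)}{V}. \tag{3}$$

With $\mathcal G$ containing all histories, $\gamma_j\le\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon$ for $j<k$, and $\gamma_j=0$ for $j\ge k$.

**Proposition 2 (Lower bounds).** *Let $\xi$ be uniformly random, let the prompts be independent and uniform in $\mathcal W^\ell$, and let every response have $n$ tokens. Consider any $B$-node decoder.*

*(i) (Independent responses.) Suppose that, for every target and prompt sequence, its responses are independent samples from the target. If $M\le\frac12(2V/3)^\ell$, then*

$$\mathbb E\,\mathsf{Steps}\ge\frac{\varepsilon^2M}{4\log(2BV)} .$$

*(ii) (Reused key.) Suppose that it commits the watermarked text, under Assumption 1. If $M^2\le\varepsilon e^{\varepsilon\ell/4}$, then*

$$\mathbb E\,\mathsf{Steps}\ge\frac{\varepsilon M}{2\log_2(2BV)} .$$

Part (i) includes distortion-free watermarks with a fresh key for every response.

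### 5.2 Comparison with Unwatermarked Decoding

**Corollary 1 (Separation).** *Take $w=3$, $b=1$, an even $n=V\ge16$, and $T=n^3$ uniform prompts. Use the fifth-order targets (3) with $\varepsilon=\frac12$. For every $\xi$, WMGLS with the table draft and $L=n-1$ has speed at least $n/30$. For uniformly random $\xi$, every $B$-node decoder with independent responses has speed at most $16\log(2Bn)$.*

Matching the watermarked decoder therefore requires $B=e^{\Omega(n)}$. This does not contradict Hu & Huang (2024), whose draft is independent of the key.

### 5.3 The Limit of the Gain

**Corollary 2 (Optimality).**

*(i) No draft within the model of Section 5.1 satisfies the bound on steps given by (1) and (2) with $e^{o(\Gamma_k)}$ in place of $e^{\Gamma_k}$.*

*(ii) Fix $\beta\in(0,1)$ and $A\ge1/(1-\beta)$. Let $w=3$, $b=1$ and $M\to\infty$. Let $n=V=L+1$ be even, with $(\log M)^{1/(1-\beta)}\le n\le(\log M)^A$, and let $B\le(\log M)^A$. Consider targets whose probabilities are at most $2/V$ and whose profile over all histories satisfies $\gamma_j\le(j+1)^{-\beta}$. The worst-case speeds are as follows.*

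| Decoder | Speed |
|---|---|
| WMGLS with the table draft | $\Omega\big((\log M)^{\beta/(1-\beta)}\big)$ |
| Any $B$-node decoder committing the watermarked text | $O\big((\log M)^{\beta/(1-\beta)}\log\log M\big)$ |
| Any $B$-node decoder with independent responses | $O\big((\log M)^{2\beta}\log\log M\big)$ |

In this regime the table draft is optimal up to a factor $O(\log\log M)$. For $\beta>\frac12$, it is asymptotically faster in the worst case than every such decoder with independent responses.

**Limitations.** We report no experiments. For a real language model, every choice of $\mathcal G$ may leave $\Gamma_k$ or $R$ too large for (1) to be useful. The lower bounds do not cover drafts that read the target's hidden states or learn from rejected branches, and the constants in the exponents do not match. The speedup comes from dependence between responses, so it is also a loss of diversity. An observer of the stream can build the same table.

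## 6 Conclusion

When a draft is trained on text generated with a reused key, its learning cost is controlled by the number of watermark contexts and the accumulated memory of the target. On suitable targets, this makes watermarked decoding faster than unwatermarked decoding by an unbounded factor.

## References

S. Aaronson and H. Kirchner. Watermarking of large language models. Simons Institute workshop, 2023.

Anonymous. WOSpec: Watermarked online speculative decoding. Under review, ICLR 2027.

X. Bressaud, R. Fernández and A. Galves. Decay of correlations for non-Hölderian dynamics: a coupling approach. *Electronic Journal of Probability*, 1999.

F. Comets, R. Fernández and P. Ferrari. Processes with long memory: regenerative construction and perfect simulation. *Annals of Applied Probability*, 2002.

M. Daliri, C. Musco and A. T. Suresh. Coupling without communication and drafter-invariant speculative decoding. *ISIT*, 2025.

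O. Dekel, S. Shalev-Shwartz and Y. Singer. Individual sequence prediction using memory-efficient context trees. *IEEE Transactions on Information Theory*, 2009.

J. Fu et al. GumbelSoft: Diversified language model watermarking via the GumbelMax-trick. *ACL*, 2024.

W. He et al. Improving the trade-off between watermark strength and speculative sampling efficiency for language models. arXiv:2602.01428, 2026.

Z. Hu and H. Huang. Inevitable trade-off between watermark strength and speculative sampling efficiency for language models. *NeurIPS*, 2024.

N. Jovanović, R. Staab and M. Vechev. Watermark stealing in large language models. *ICML*, 2024.

Y. Leviathan, M. Kalman and Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.

C. T. Li and V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Transactions on Information Theory*, 2021.

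X. Liu et al. Online speculative decoding. *ICML*, 2024.

Y. Liu, S. Wan, Z. Gao and D. Gündüz. Watermarkable multi-draft speculative sampling via Poisson processes. arXiv:2609.21858, 2026.

G. Oliaro et al. SuffixDecoding. arXiv:2411.04975, 2024.

Y.-Y. Qian et al. When drafts evolve: Speculative decoding meets online learning. arXiv:2603.12617, 2026.

J. Rissanen. A universal data compression system. *IEEE Transactions on Information Theory*, 1983.

J. Rowan, B. Phan and A. Khisti. List-level distribution coupling with applications to speculative decoding and lossy compression. *NeurIPS*, 2025.

T. Sander et al. TextSeal2: Distortion-free LLM watermarking with copula mixing and memoryless races. arXiv:2610.40613, 2026.

Z. Sun et al. Block verification accelerates speculative decoding. *ICLR*, 2025.

G. Zeng and A. Zanette. Speculative decoding is less speculative than you think. arXiv:2611.27891, 2026.

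## A Proofs

### A.1 Setting

We use the convention $s/0=\infty$. Ties have probability zero.

Fix a prompt and a history $h$. The event that the response passes through $h$ depends only on the vectors used at the earlier positions of $h$. None of these is $S_h$. We therefore have:

**Freshness.** *The vector $S_h$ is independent of the vectors used earlier along $h$, and hence of the event that the response passes through $h$.*

We apply this only to events about one response. We never condition on the table, which depends on the key.

### A.2 Proof of Lemma 1

If no history in $\mathcal G$ ends with $u$, then $C(u)$ is empty. Otherwise abbreviate the envelopes to $\overline p_v,\underline p_v$, write $\overline a,\underline a$ for their sums, and let $S$ be the vector of the last context of $u$. The claims are trivial if $\underline a=0$.

If $v\in C(u)$, then $S_v/\overline p_v\le S_x/\underline p_x$ for all $x\ne v$. These are independent exponential variables, so

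$$\Pr[v\in C(u)]\le\frac{\overline p_v}{\overline p_v+\sum_{x\ne v}\underline p_x}\le\frac{\overline p_v}{\underline a}.$$

Summing over $v$ gives $\mathbb E|C(u)|\le\overline a/\underline a\le e^{\gamma_j}$.

If $S_v/\underline p_v<S_x/\overline p_x$ for all $x\ne v$, then $C(u)=\{v\}$. For $\underline p_v>0$, this event has probability

$$\frac{\underline p_v}{\underline p_v+\sum_{x\ne v}\overline p_x}\ge\frac{\underline p_v}{\overline a}.$$

These events are disjoint, so $\Pr[|C(u)|=1]\ge\underline a/\overline a\ge e^{-\gamma_j}$. ∎

### A.3 Proof of Lemma 2

Fix $j\ge1$ and a word $u=cv_1\cdots v_j$ with distinct contexts $c_0,\dots,c_j$. The event $v_i\in C(cv_1\cdots v_{i-1})$ depends only on $S_{c_{i-1}}$. Ambiguity of $u$ with its first token deleted depends only on $S_{c_j}$. These $j+1$ events are independent, so Lemma 1 gives

$$\Pr[u\text{ is productive}]\le(1-e^{-\gamma_{j-1}})\prod_{i=1}^j\Pr[v_i\in C(cv_1\cdots v_{i-1})].$$

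Sum the right side over all $v_j$, then all $v_{j-1}$, and so on, dropping the distinctness condition. By Lemma 1 the sum is at most

$$(1-e^{-\gamma_{j-1}})\,e^{\Gamma_j}=e^{\Gamma_j}-e^{\Gamma_{j-1}}.$$

These bounds telescope over $j=1,\dots,k$. Adding the one word of depth zero gives $e^{\Gamma_k}$. ∎

### A.4 Proof of Proposition 1

Every verification step ends at an error, commits $L+1$ tokens, or ends a response. This proves (2).

For a regular position with history $h$, let $d(h)$ be the number of consecutive regular positions immediately before it in its response. Let $u_j(h)$ be the suffix of $h$ of depth $j$. For $j\le d(h)$, this word is admissible: its contexts belong to regular positions of one response and so are distinct, and each of its last $j$ tokens was committed at a regular position.

The regular positions of a response have distinct contexts. Consequently:

$(\ast)$ *A given word is a suffix of at most $b$ regular positions in a chunk.*

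*Step 1: irregular positions.* In expectation there are at most $R$ errors at irregular positions. Each writes at most two entries. A written value causes errors in at most one chunk, because it is then overwritten. By $(\ast)$, the values written at irregular positions cause at most $2bR$ errors at regular positions in expectation. This step contributes $(2b+1)R$.

*Step 2: the remaining errors.* Consider any other error. Its history $h$ is regular. Let $j$ be the depth of its match, with $j=-1$ if there is none. If $j\ge0$, the stored token was committed at a regular position ending with $u_j(h)$. The stored token and the current token are then distinct elements of $C(u_j(h))$, so $u_j(h)$ is ambiguous.

Put $r(h)=\min\{k,d(h)\}$. Call the error *long* if $j\ge r(h)$ and *short* otherwise.

*Step 3: long errors.* Extending a word to the left can only shrink its candidate set. A long error therefore implies that $u_{r(h)}(h)$ is ambiguous. By freshness and Lemma 1, this has probability at most $\gamma_{r(h)}$, given that the response passes through $h$.

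Each maximal run of regular positions begins at the start of a response or after an irregular position. There are thus at most $T+R$ runs in expectation. Each run contains at most one position with $d(h)=i$, for each $i$. The expected number of long errors is therefore at most

$$(T+R)\sum_{i<k}\gamma_i+\gamma_kM .$$

If $k\ge n$, no position has $d(h)\ge k$, and the last term is absent.

*Step 4: short errors.* A short error stores the word $u_{j+1}(h)$, which was not in the table that served the chunk. This word has depth at most $\min\{k,d(h)\}$, so it is admissible. By Step 2 it is productive. We bound in two ways the expected number $e_c$ of short errors for which this word starts with a given context $c$.

First, a word enters the table in only one chunk. By $(\ast)$ and Lemma 2, $e_c\le be^{\Gamma_k}$.

Second, such an error occurs $i$ positions after the first occurrence of $c$ as a context in its response, for some $0\le i\le k$. For $i\ge1$, it requires a regular position whose suffix of depth $i-1$ is ambiguous. By freshness and Lemma 1,

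$$e_c\le m_c\Big(1+\sum_{i=1}^k\gamma_{i-1}\Big)\le m_ce^{\Gamma_k}.$$

Hence $e_c\le be^{\Gamma_k}\min\{1,m_c\}$. Summing over $c$ and adding Steps 1 and 3 proves (1). ∎

### A.5 A Counting Lemma

Use the setting of Proposition 2. Number the response positions of the stream $t=1,\dots,M$. Let $y_t$ be the committed token and $\sigma_t$ the value of $\xi$ on the window of $t$. Call $t$ *first* if no earlier position has the same window.

**Lemma 3.** *Let $g_t:\{\pm1\}\to[0,2]$ be determined by $\omega$, the prompts and $y_1,\dots,y_t$. Suppose that $g_t(1)+g_t(-1)\le2$, and that $g_t\equiv1$ unless $t$ is first. Then every $B$-node decoder satisfies*

$$\mathbb E\sum_t\log g_t(\sigma_t)\le\log(2BV)\;\mathbb E\,\mathsf{Steps}.$$

*Proof.* Fix $\omega$ and the prompts. The outcome of a step is specified by a node index and a token, which gives at most $BV$ choices.

For a finite sequence $a$ of such choices, replay the decoder without its verifier. Build each tree as the decoder would, commit what $a$ specifies, and reveal $\xi$ on the windows of the committed positions in order. Let $W_a=\prod_tg_t(\sigma_t)$ in this replay, with $W_a=0$ if $a$ does not describe a complete run.

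At a first position of the replay, $y_t$ and $g_t$ are fixed before $\xi$ is read on the window, and the value read is an independent fair sign. The partial products therefore form a nonnegative supermartingale, and $\mathbb E_\xi W_a\le1$. Thus

$$\mathbb E_\xi\sum_aW_a(2BV)^{-|a|}\le\sum_{s\ge1}(BV)^s(2BV)^{-s}=1 .$$

The actual run supplies one term of this sum, so

$$\mathbb E\Big[(2BV)^{-\mathsf{Steps}}\prod_tg_t(\sigma_t)\Big]\le1 .$$

Jensen's inequality gives the claim. ∎

### A.6 Proof of Proposition 2

List all tokens in the order first prompt, first response, second prompt, and so on. Two positions have equal windows only if each of the $\ell$ tokens in the later window equals the token at a specified earlier place in this list.

**Part (i).** Given $\xi$ and the preceding list, every token has probability at most $3/(2V)$. Two given windows therefore agree with probability at most $(3/(2V))^\ell$. By the assumption on $M$, each position is first with probability at least $\frac12$.

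At first positions take $g_t(\sigma)=1+\varepsilon\sigma\chi(y_t)$. Given $\xi$ and the preceding list, $\sigma_t\chi(y_t)=1$ with probability $(1+\varepsilon)/2$. The conditional expectation of $\log g_t(\sigma_t)$ is then

$$\tfrac{1+\varepsilon}2\log(1+\varepsilon)+\tfrac{1-\varepsilon}2\log(1-\varepsilon)\ge\tfrac{\varepsilon^2}2 .$$

Lemma 3 gives $\varepsilon^2M/4\le\log(2BV)\,\mathbb E\,\mathsf{Steps}$.

**Part (ii).** Include the context and fallback vectors in $\omega$, and write $p_\pm=(1\pm\varepsilon\chi)/V$. Call a position *split* if $Z_{p_+}(S_h)\ne Z_{p_-}(S_h)$.

Let $E_\pm$ be the minimum of $S_h$ over the tokens with $\chi=\pm1$. For a fresh vector, $U=E_+/(E_++E_-)$ is uniform on $(0,1)$. The winner under $p_\sigma$ has $\chi=1$ exactly when $U<(1+\sigma\varepsilon)/2$, and the best token within each half does not depend on $\sigma$. A position is therefore split with probability $\varepsilon$.

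Let $H$ count the positions that are both first and split. At these positions take $g_t(\sigma)=2\cdot\mathbf 1\{Z_{p_\sigma}(S_h)=y_t\}$, and elsewhere take $g_t\equiv1$. At most one sign satisfies the condition, and in the actual run $\sigma_t$ does. Lemma 3 gives

$$\mathbb E\,\mathsf{Steps}\ge\mathbb E H/\log_2(2BV).$$

It remains to prove $\mathbb EH\ge\varepsilon M/2$. Consider an auxiliary stream with the same prompts and random vectors, but with an independent fair sign at every position in place of $\sigma_t$. The two streams can be coupled to agree until a window first recurs. Freshness also holds in the auxiliary stream, so the split indicators within any one of its responses are independent with mean $\varepsilon$. Hence

$$\mathbb EH\ge\varepsilon M-M\Pr[\text{a window recurs in the auxiliary stream}]. \tag{4}$$

Fix two positions of the auxiliary stream, and let $I$ indicate that their windows agree. Call a token *free* if it is a prompt token or is committed at a split position. Let $G$ count the free tokens in the later window.

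Condition on all random vectors and reveal the list in order. Whether a token is free is known before it is revealed, and a free token equals a specified token with probability at most $\frac12$. Therefore $\mathbb E[I\,2^G]\le1$.

The later window lies within one prompt and its response, so independence of the split indicators gives $\mathbb E\,2^{-G}\le(1-\varepsilon/2)^\ell$. By the Cauchy–Schwarz inequality,

$$\mathbb EI\le\big(\mathbb E[I\,2^G]\;\mathbb E\,2^{-G}\big)^{1/2}\le e^{-\varepsilon\ell/4}.$$

A union bound shows that the probability in (4) is at most $\frac12M^2e^{-\varepsilon\ell/4}\le\varepsilon/2$. ∎

### A.7 Proofs of the Corollaries

Throughout, $w=3$, $b=1$, $n=V=L+1\ge4$, all target probabilities are at most $2/V$, and $\mathcal G$ contains all histories.

The first position of a response is never repeated. From the fourth position on, a context equals a given earlier context with probability at most $(2/V)^3$. Thus

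$$R\le T\big(2+\tfrac12n^2(2/V)^3\big)\le3T .$$

Proposition 1 now gives

$$\mathbb E\,\mathsf{Steps}\le e^{\Gamma_k}n^3+(4\Gamma_k+11)T+\gamma_kM. \tag{5}$$

**Corollary 1.** Here $k=2$, $\Gamma_2\le2\log3$, $\gamma_2=0$ and $T=n^3$. The right side of (5) is at most $(20+8\log3)T<30T$. Also $M=n^4\le\frac12(2n/3)^5$ for $n\ge16$, so Proposition 2(i) gives the other bound. ∎

**Corollary 2(i).** Use (3) with $\varepsilon=\frac12$ and large even $k$. Take $n=V=B=k^2$ and $T=\lfloor e^{k/17}/n\rfloor$. The condition of Proposition 2(ii) holds, so every decoder committing the watermarked text needs $\Omega(M/\log k)$ steps. Since $\Gamma_k\le k\log3$, replacing $e^{\Gamma_k}$ by $e^{o(\Gamma_k)}$ in (5) would give $O(M/k)$ steps, a contradiction.

**Corollary 2(ii).** For the first row, take $k=\lfloor(\frac{1-\beta}2\log M)^{1/(1-\beta)}\rfloor$. Then

$$\Gamma_k\le\frac{k^{1-\beta}}{1-\beta}\le\tfrac12\log M,\qquad \gamma_k=O\big((\log M)^{-\beta/(1-\beta)}\big).$$

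Dividing (5) by $M$ gives

$$\frac{\mathbb E\,\mathsf{Steps}}M\le\frac{n^3}{\sqrt M}+O\Big(\frac{\log M}n\Big)+\gamma_k=O\big((\log M)^{-\beta/(1-\beta)}\big).$$

For the other two rows, use (3) with $\varepsilon=k^{-\beta}/3$. These targets belong to the stated class, because $\gamma_j\le3\varepsilon\le(j+1)^{-\beta}$ for $j<k$ and $\gamma_j=0$ afterwards.

For the second row, take $k=\lceil(36\log M)^{1/(1-\beta)}\rceil$. Then $\varepsilon e^{\varepsilon\ell/4}\ge\varepsilon M^3\ge M^2$ for large $M$, and Proposition 2(ii) applies.

For the third row, take $k=\lceil\log_2M\rceil+1$. Then $(2V/3)^\ell\ge2M$, and Proposition 2(i) applies.

In both cases $\log(2BV)=O(\log\log M)$. A bound averaged over $\xi$ and the prompts holds for at least one choice of them, which gives the worst-case statements. ∎
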